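# When pricing shortfall risk increases it: sharp bounds and optimal charges in uncertain power markets

Claude

*Autonomous unpublished manuscript*

Kannan, Shanbhag and Kim proposed charging each generator in a two-settlement Cournot market for the conditional value-at-risk (CVaR) of its own shortfall. The system operator, however, holds reserves against the total shortfall. We ask by what factor a charge can increase the CVaR of this total, comparing variational equilibria with and without the charge in their monotone model. For their rule, with $g$ firms and confidence level $\tau$, the worst-case factor is exactly $\min\{g,1/(1-\tau)\}$. We then consider all continuous rules that depend only on the shortfalls, are convex in a firm's own bid, and charge each firm between zero and its own CVaR. Among those that collect the operator's CVaR in full, the least factor valid for every number of firms is exactly $1+\ln(1/(1-\tau))$, and the Shapley value attains it. Finally, if a fraction $\epsilon\le 1/8$ may go uncollected, an explicit rule has factor below $1+1/\epsilon$ for all $g$ and $\tau$. No bound uniform in $g$ and $\tau$ can be smaller than $1/\epsilon$.

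**Keywords:** Nash games; variational inequalities; conditional value-at-risk; cost sharing; electricity markets

## 1. Introduction

Generators with uncertain capacity sell power forward that they may be unable to deliver, and the independent system operator (ISO) must hold reserves against this event. Kannan, Shanbhag and Kim [8] propose to pass the cost to the generators: each pays, ex ante, a multiple of the CVaR of its own shortfall. They show that the resulting game is monotone and solvable. In their experiments, a higher charge lowers the bids of wind generators and raises those of other firms.

This shift in bids prompts a question. The ISO's exposure depends on the total shortfall, whose risk is not the sum of the individual risks. *Can a risk charge increase the ISO's risk, by how much, and which way of charging limits the increase best?*

### 1.1 *A motivating example*

Ten firms with no generation costs share one node, and $\tau=0.9$. Each has capacity 100 unless it suffers an outage, in which case it has none. Outages are mutually exclusive. They have probability $0.1$ for firms $1,\dots,9$ and $0.05$ for firm 10. Real-time demand is high enough that all available capacity runs. The forward price exceeds the expected real-time price by $66-\sum_jx_j$, where $x_j$ is the bid of firm $j$.

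Without a charge, every firm bids 6 and the total shortfall has CVaR 6. Now charge 44 per unit of own CVaR. The first nine firms pay 44 per unit bid and the tenth pays 22, so the equilibrium bids become $(0,\dots,0,22)$. The sum of the firms' CVaRs falls from 57 to 11, but the CVaR of the total shortfall *rises* from 6 to 11. The charge has replaced a diversified supply by a concentrated one.

### 1.2 *Outline and contributions*

Perverse effects of taxes in oligopoly are known: Levin [9] showed that a tax can raise total pollution by reallocating output. The division of a risk measure among its contributors has been studied axiomatically, with the positions held fixed [4,5].

Closest in method is the work on cost sharing, where the Shapley value has a logarithmic welfare guarantee and is optimal within several classes of mechanisms [2,3,6,10]. We borrow from it the potential of Hart and Mas-Colell [7] and the comparison of a potential with the true cost [2]. Our lower bounds average a payment identity over random bids, in the spirit of [6,11]. Those works do not bound the response of the shared risk to a charge, and we know of no earlier result that does. Our contributions are as follows.

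#### 1.2.1 *The stand-alone rule*

The rule of [8] can multiply the ISO's risk by any factor below $\min\{g,1/(1-\tau)\}$, and by no larger factor (Theorem 4.2). With many firms, $1/(1-\tau)$ is approached already at a single node.

#### 1.2.2 *The optimal rule under full cost recovery*

Among the admissible rules of Definition 2.2 that recover the ISO's CVaR, the best factor valid for all $g$ is $1+\ln(1/(1-\tau))$ (Theorem 4.5). The lower bound assumes neither symmetry nor a potential. Its sharp constant uses markets near the limit of monotonicity, but it remains logarithmic for every smaller ratio of price slopes. We also determine the optimum for every continuous concave distortion in place of CVaR.

#### 1.2.3 *The effect of a small deficit*

For $0<\epsilon\le1/8$, a truncated Shapley rule recovers a fraction $1-\epsilon$ and has factor below $1+1/\epsilon$, independently of $g$ and $\tau$. As a uniform bound, this is optimal to within an additive 1 (Theorem 5.1). By contrast, the logarithmic welfare loss of truthful cost sharing survives approximate budget balance [6].

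Section 2 describes the model and Section 3 identifies the changes in bids that a charge can cause. Sections 4 and 5 prove the bounds. Section 6 discusses market design, and Section 7 concludes.

## 2. A two-settlement market with risk charges

### 2.1 *Prices and risk measures*

We use the model of [8] with a common confidence level and a common price of risk $\kappa\ge0$. The set $\Omega$ of scenarios is finite, and each has positive probability. Each of $g$ firms owns one plant at some node. Under the rule of [8], a firm's problem separates by node, so for that rule $g$ may also be read as the number of plants.

Firm $j$ chooses a bid $x_j\ge0$ and outputs $0\le y_j^\omega\le \mathrm{cap}_j^\omega$. The ISO chooses nodal imports $r_i^\omega$ that sum to zero and whose DC power flows respect the line limits. Let $X_i$ be the total bid at node $i$, and let $d_i^\omega$ be its total output plus $r_i^\omega$. The shared constraint is $d_i^\omega\ge0$. These constraints define a polyhedron $\mathbf Z$ of decisions $z=(x,y,r)$. The prices are
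$$p_i^0=a_i^0-b_i^0X_i,\qquad p_i^\omega=a_i^\omega-b_i^\omega d_i^\omega,$$
with positive coefficients. Firm $j$, located at node $i$, maximizes
$$p_i^0x_j+\mathbb E\big[p_i^\omega(y_j^\omega-x_j)-\zeta_j^\omega(y_j^\omega)\big]-\kappa c_j,$$
where $c_j$ is its risk charge. The ISO maximizes the expected area under the real-time demand curves.

**ASSUMPTION 2.1** *The costs $\zeta_j^\omega$ are convex and continuously differentiable, and $\mathbb Eb_i^\omega\le4b_i^0$ at every node.*

All markets below satisfy this assumption. Without the charge, the negative payoff gradients form a mapping $\mathbf F$ with components
$$\mathbf F_{x_j}=-p_i^0+b_i^0x_j+\mathbb Ep_i^\omega,\qquad \mathbf F_{r_i^\omega}=-\mathbb P(\omega)p_i^\omega,$$
$$\mathbf F_{y_j^\omega}=\mathbb P(\omega)\big(-p_i^\omega+b_i^\omega(y_j^\omega-x_j)+(\zeta_j^\omega)'(y_j^\omega)\big).$$
This mapping is monotone [8, Proposition 3.6]. Indeed, apart from a non-negative cost term, node $i$ contributes
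$$\Big(b_i^0-\tfrac14\mathbb Eb_i^\omega\Big)\Big(\Delta X_i^2+\sum_j\Delta x_j^2\Big)+\mathbb E\Big[b_i^\omega\Big((\Delta d_i^\omega-\tfrac12\Delta X_i)^2+\sum_j(\Delta y_j^\omega-\tfrac12\Delta x_j)^2\Big)\Big]$$
to $\Delta\mathbf F^{\mathrm T}\Delta z$, where $j$ runs over the firms at $i$.

The shortfall of firm $j$ is $L_j=(x_j-\mathrm{cap}_j)^+$. Write $L_S=\sum_{j\in S}L_j$, and let $L$ be the total over all firms. We measure the risk of a random variable $W\ge0$ by
$$\rho(W)=\int_0^\infty h(\mathbb P(W>\ell))\,d\ell, \tag{1}$$
where $h$ is continuous, concave and non-decreasing, with $h(0)=0$ and $h(1)=1$. CVaR corresponds to $h(u)=\min\{1,u/\alpha\}$ with $\alpha=1-\tau$, and then [15]
$$\rho(W)=\min_{v\ge0}\big(v+\mathbb E(W-v)^+/\alpha\big). \tag{2}$$
Every $h$ as above is a mixture of these functions over $\alpha\in(0,1]$ (see [1]). Hence $\rho$ is monotone, positively homogeneous and subadditive, and each $\rho(L_S)$ is convex and non-decreasing in $x$. The **system risk** is $\mathcal R(x)=\rho(L)$.

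### 2.2 *Charging rules and variational equilibria*

**DEFINITION 2.2** *A rule assigns charges $c_1,\dots,c_g$ to every profile $(L_1,\dots,L_g)$ on a finite probability space. It is admissible if it is continuous in the profile, $0\le c_j\le\rho(L_j)$, and $c_j$ is convex in $x_j$ for all capacities and rival bids. It has deficit at most $\epsilon$ if always*
$$\textstyle\sum_jc_j\ge(1-\epsilon)\rho(L).$$
*It has full recovery if this holds with $\epsilon=0$.*

The *stand-alone rule* $c_j^{\rm sa}=\rho(L_j)$ of [8] is admissible and has full recovery.

To define a second rule, let $S_t$ contain each firm independently with probability $t$. We write $\mathsf E$ for expectation over such auxiliary randomness. Put $V(t,x)=\mathsf E\rho(L_{S_t})$, and let $V_{-j}$ be the same quantity with $L_j$ replaced by zero. Define
$$I_j(t)=\frac{V(t,x)-V_{-j}(t,x)}{t}=\mathsf E\big[\rho(L_{S_t\cup\{j\}})-\rho(L_{S_t\setminus\{j\}})\big].$$
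Then $0\le I_j(t)\le\rho(L_j)$, $I_j(t)$ is convex in $x_j$, and $\sum_jI_j(t)=\partial V/\partial t$. So the *Shapley rule*, in Owen's form [12],
$$c_j^{\rm Sh}=\int_0^1I_j(t)\,dt,$$
is admissible and collects exactly $\rho(L)$.

Call $x>0$ *smooth* if every marginal charge $m_j(x)=\partial c_j/\partial x_j$ exists. By convexity and Fubini's theorem, almost every $x$ is smooth. Since $c_j$ is convex in $x_j$ and $0\le c_j\le x_j$, we have $0\le m_j(x)\le1$. Let $M(x)$ be the convex hull of all limits of $m(x')$ as smooth points $x'$ tend to $x$. In particular, $m(x)\in M(x)$ if $x$ is smooth.

**DEFINITION 2.3** *A point $z\in\mathbf Z$ is a variational equilibrium, or simply an equilibrium, if some $m\in M(x)$ satisfies*
$$\mathbf F(z)^{\mathrm T}(z'-z)+\kappa m^{\mathrm T}(x'-x)\ge0\qquad\forall z'\in\mathbf Z. \tag{3}$$

For the stand-alone rule this is the solution concept of [8]. For other rules it also requires the firms to resolve the kinks of their charges consistently. Section 6 explains why this matters.

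**DEFINITION 2.4** *The amplification factor $B_g(c)$ is the least $B$ such that $\mathcal R(x)\le B\,\mathcal R(\bar x)$ in every market with $g$ firms, whenever $\bar x$ is an equilibrium bid vector for $\kappa=0$ and $x$ is one for some $\kappa>0$. We put $B(c)=\sup_gB_g(c)$. We write $B_g(c;\theta)$ when only markets with $\mathbb Eb_i^\omega\le\theta b_i^0$ at every node are allowed.*

## 3. The response of equilibria to a charge

**LEMMA 3.1** *For every admissible rule and every $\kappa\ge0$, an equilibrium exists, and every equilibrium is a generalized Nash equilibrium. Two equilibria with data $(\kappa,x,m)$ and $(\bar\kappa,\bar x,\bar m)$ satisfy*
$$(\kappa m-\bar\kappa\bar m)^{\mathrm T}(x-\bar x)\le0. \tag{4}$$

*Proof* The variables $y$ and $r$ are bounded on $\mathbf Z$, so there is a $C$ such that $\mathbf F_{x_j}>0$ whenever $x_j\ge C$. Let $\Pi$ be the projection onto $\mathbf Z\cap\{x\le C\mathbf 1\}$. The mapping $M$ has a closed graph and non-empty convex values in $[0,1]^g$. Kakutani's theorem gives a fixed point of
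$$(z,m)\mapsto\{\Pi(z-\mathbf F(z)-\kappa(m,0,0))\}\times M(x).$$
At this point every $x_j<C$, so (3) holds on all of $\mathbf Z$.

By continuity of the rule, each $m_j$ is a subgradient of $c_j$ in $x_j$. Payoffs are concave in the players' own decisions, so (3) implies that no player can improve. Finally, (4) follows by adding the two instances of (3) and using monotonicity of $\mathbf F$. ∎

For $\bar\kappa=0$, inequality (4) says that $m^{\mathrm T}(x-\bar x)\le0$. We next show that the market imposes essentially nothing else.

We say that a market has *outage events* $A_1,\dots,A_g$ if $\mathrm{cap}_j$ equals 0 on $A_j$ and a constant $K$ elsewhere. For bids below $K$ we then have $L_j=x_j1_{A_j}$, so the charges do not depend on $K$. For $0<\theta\le4$, put
$$\eta(\theta)=\Big(\frac{2-\sqrt{4-\theta}}{2+\sqrt{4-\theta}}\Big)^2,\qquad\text{so that }\eta(4)=1.$$

**PROPOSITION 3.2** (Realization) *Let $A_1,\dots,A_g$ be events that all miss some scenario $\omega_0$. Let $\bar x,\hat x\ge0$, $m\in\mathbb R^g$ and $w_j=m_j(\hat x_j-\bar x_j)$. Suppose that*
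$$\textstyle\sum_jw_j^+<\eta(\theta)\sum_jw_j^-. \tag{5}$$
*Then there is a market with these outage events in which (3) holds with bids $\bar x$ for $\kappa=0$, and with bids $\hat x$ and vector $m$ for $\kappa=1$. This market has $K$ larger than all these bids, no generation costs, a network with one cycle, and $\mathbb Eb_i^\omega<\theta b_i^0$ at every node.*

*Proof* Choose $\vartheta\in(0,\theta)$ for which (5) still holds. Put $q=\mathbb P(\omega_0)$ and $v=\hat x-\bar x$. Firm $j$ is alone at node $j$, and nodes $g+1$ and $g+2$ have only load. In Steps 1–3, real-time quantities refer to $\omega_0$.

*Step 1: Slopes.* Given $b_j^0>0$, set
$$b_j=\vartheta b_j^0/q,\qquad \Delta p_j=-(2b_j^0v_j+m_j)/q,\qquad \Delta r_j=-v_j-2\Delta p_j/b_j.$$
Then
$$-q\vartheta\,\Delta p_j\Delta r_j=(8-2\vartheta)b_j^0v_j^2+(8-\vartheta)w_j+2m_j^2/b_j^0.$$
With $\sigma=\sqrt{4-\vartheta}$, the infimum of the right-hand side over $b_j^0>0$ is
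$$(8-\vartheta)w_j+4\sigma|w_j|=(2+\sigma)^2w_j^+-(2-\sigma)^2w_j^-.$$
By (5), we can choose the slopes so that $\sum_{j\le g}\Delta p_j\Delta r_j>0$.

Choose distinct numbers $\Delta r_{g+1},\Delta r_{g+2}$ such that $\mathbf 1^{\mathrm T}\Delta r=0$. Give both load nodes a slope $b>0$ and put $\Delta p_i=-b\Delta r_i$ there. For exactly one $b>0$ we have $\Delta p^{\mathrm T}\Delta r=0$, and we fix this value. The vector $\Delta p$ is not constant.

*Step 2: Network.* For each distinct value of $\Delta p_i$, select one node with that value. Join the selected nodes in increasing order, by lines whose reactances are the differences of the values. Close the cycle with a line of reactance 1 from the first node to the last. Attach each remaining node radially to the selected node with the same value.

A unit transfer between two nodes splits between the two arcs of the cycle in inverse proportion to their reactances. Hence a balanced import vector $r$ induces the flow $\Delta p^{\mathrm T}r/Z$ on the closing line, where $Z$ is the total reactance of the cycle.

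Choose a balanced $\bar r$ with $\bar r_i>|\Delta r_i|$ at the load nodes and $\Delta p^{\mathrm T}\bar r\ne0$. Let $e$ be the sign of $\Delta p^{\mathrm T}\bar r$, and put $\hat r=\bar r+\Delta r$. Give the closing line the limit $|\Delta p^{\mathrm T}\bar r|/Z$, and give all other lines large limits. Then both $\bar r$ and $\hat r$ maximize $e\,\Delta p^{\mathrm T}r$ subject to the network constraints.

*Step 3: The scenario $\omega_0$.* Put
$$\bar p=\nu\mathbf 1+2e\Delta p,\qquad \hat p=\bar p+\Delta p,\qquad \bar y_j=\bar x_j+\bar p_j/b_j,\qquad \hat y_j=\hat x_j+\hat p_j/b_j.$$
Take $\nu$ so large that all prices, outputs and consumptions are positive, and take $K$ larger than all these outputs. Choose the intercepts so that $(\bar y,\bar r)$ yields the prices $\bar p$. Consumption at node $i$ differs between the two states by $-\Delta p_i/b_i$, so $(\hat y,\hat r)$ yields $\hat p$.

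In both states $\mathbf F_y=0$. The imports maximize the price-weighted sum of imports, because $2e$ and $2e+1$ have the sign of $e$. So the part of (3) belonging to $\omega_0$ holds.

*Step 4: The other scenarios.* Give these a common slope, small enough that $\mathbb Eb_j^\omega<\theta b_j^0$ for $j\le g$. Choose the forward slopes at the load nodes large enough that the same holds there. Use a common intercept $a$, let $y^\omega=\mathrm{cap}^\omega$, and let $r^\omega$ be the ISO's best response. This response does not depend on $a$, because imports sum to zero.

For large $a$ we have $\mathbf F_{y^\omega}<0$ under both bid vectors. The ISO's multipliers for $d^\omega\ge0$ are non-negative and only add to the incentive to produce. Thus the joint optimality conditions hold, with the same prices in both states.

*Step 5: The forward market.* Choose $a_j^0$ so that $\mathbf F_{x_j}=0$ in the barred state. In the other state, $\mathbf F_{x_j}=2b_j^0v_j+q\Delta p_j=-m_j$, as required. ∎

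## 4. Sharp bounds under full cost recovery

Define
$$\Lambda_g=\sup_{0<u\le1}\frac{g\,h(u/g)}{h(u)},\qquad \Gamma_g=\sup_{0<u\le1}\frac1{h(u)}\sum_{k=1}^g\frac{h(ku/g)}{k},\qquad \Gamma=\sup_{0<u\le1}\frac1{h(u)}\int_0^u\frac{h(\ell)}{\ell}\,d\ell.$$
The sum is a right Riemann sum of the non-increasing function $h(\ell)/\ell$, so $\Gamma=\sup_g\Gamma_g$. For CVaR we have $h(tu)/h(u)\le h(t)$, so the suprema are attained at $u=1$:
$$\Lambda_g=\min\{g,1/\alpha\},\qquad \Gamma_g=\sum_{k=1}^g\min\Big\{\frac1k,\frac1{g\alpha}\Big\},\qquad \Gamma=1+\ln\frac1\alpha. \tag{6}$$

### 4.1 *The stand-alone and Shapley rules*

Let $V_k$ be the average of $\rho(L_S)$ over the sets $S$ of $k$ firms.

**LEMMA 4.1** *With $t=k/g$,*
$$t\rho(L)\le V_k\le\int_0^\infty h\big(t\,\mathbb P(L>\ell)\big)\,d\ell.$$

*Proof* For a uniformly random $k$-set we have $\mathsf EL_S=tL$, so the first inequality is Jensen's. Both sides of the second are linear in $h$, so it suffices to treat CVaR.

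For $v\ge0$, convexity gives $(L_S-v)^+\le(L_S/L)(L-v)^+$ wherever $L>0$. By (2),
$$V_k\le\min_{v\ge0}\Big(v+\frac t\alpha\int_v^\infty\mathbb P(L>\ell)\,d\ell\Big)=\int_0^\infty\min\Big\{1,\frac t\alpha\mathbb P(L>\ell)\Big\}\,d\ell.\qquad∎$$

**THEOREM 4.2** (Exact factors) *We have $B_g(c^{\rm sa})=\Lambda_g$ and $B_g(c^{\rm Sh})=\Gamma_g$. The same factors bound the growth of system risk between equilibria at any two prices $0\le\bar\kappa<\kappa$.*

*Proof* For the stand-alone rule put $P=gV_1$. For the Shapley rule put
$$P=\int_0^1V(t,x)\,\frac{dt}t=\sum_{k=1}^g\frac{V_k}k.$$
In both cases $P$ is convex and $c_j-P$ does not depend on $x_j$. A convex function is differentiable wherever all its partial derivatives exist [14, Theorem 25.2]. Hence $m(x)=\nabla P(x)$ at smooth points, and $M(x)\subseteq\partial P(x)$ everywhere. Inequality (4) now gives
$$(\kappa-\bar\kappa)\big(P(x)-P(\bar x)\big)\le0.$$
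By Lemma 4.1, $\mathcal R\le P\le\Lambda_g\mathcal R$ in the first case and $\mathcal R\le P\le\Gamma_g\mathcal R$ in the second. This proves the upper bounds.

For the lower bounds, take disjoint outage events of probability $u/g$, where $u<1$. By (1), $P$ is linear on the cone $x_1\ge\dots\ge x_g\ge0$, say $P(x)=m^{\mathrm T}x$, and the interior points of this cone are smooth.

Take an interior point $\hat x$ and put $\bar x=s\mathbf 1$, where $s>P(\hat x)/P(\mathbf 1)$. Then $m^{\mathrm T}(\hat x-\bar x)<0$, so Proposition 3.2 applies with $\theta=4$. Letting $s$ decrease to its lower limit gives
$$B_g\ge\frac{\mathcal R(\hat x)}{P(\hat x)}\cdot\frac{P(\mathbf 1)}{\mathcal R(\mathbf 1)}.$$
The first ratio tends to 1 as $\hat x\to(1,0,\dots,0)$. At $x=\mathbf 1$ we have $V_k=h(ku/g)$, so the supremum of the second ratio over $u$ is $\Lambda_g$ or $\Gamma_g$, respectively. ∎

The stand-alone rule needs neither a network nor steep real-time demand to perform badly.

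**PROPOSITION 4.3** *Let $\rho$ be CVaR and fix any slope ratio $\mathbb Eb^\omega/b^0\in(0,4]$. Over single-node markets with arbitrarily many firms, the stand-alone rule has factor $1/\alpha$. If capacities must be independent, the factor is at least $1/(6\alpha)$.*

*Proof* Let $n$ firms have independent outages of probability $\alpha$. Let $k$ further firms share one outage event, independent of these, of probability $s\alpha$, where $0<s<1$. As in Section 1.1, let all available capacity run. Let the forward price exceed the expected real-time price by $a-\sum_jx_j$, where $a=n+k+1$.

For $\kappa=0$ every firm bids 1. As $n\to\infty$, the system risk is then $n\alpha+o(n)$, by the law of large numbers and the $L^1$-continuity of CVaR.

For $\kappa=a/(1+k(1-s))$, the first-order conditions hold when the first $n$ firms bid 0 and the others bid $\kappa(1-s)$. The ratio of system risks therefore tends to
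$$\frac1\alpha\cdot\frac{sk(1-s)}{1+k(1-s)}.$$
Letting $k\to\infty$ and then $s\to1$ gives $1/\alpha$, which matches Theorem 4.2. Taking $k=1$ and $s=1/2$ gives the second claim. ∎

### 4.2 *A lower bound for every rule*

The idea is to add one firm with a very large, very rare shortfall. This firm cannot be charged more than its own risk, so the other firms must pay for theirs. Averaging over exponential bids turns this requirement into a lower bound on their marginal charges.

Let $n=g-1\ge1$, and let $A_1,\dots,A_n$ be non-empty events that do not cover $\Omega$. Adjoin an independent event $A_g$ of probability $s\in(0,1)$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean 1, and consider the bids
$$\hat x=(\xi_1,\dots,\xi_n,\lambda/h(s)),\qquad\lambda>0.$$
Thus $\rho(L_g)=\lambda$. By Fubini's theorem, for almost every $\lambda$ the point $\hat x$ is almost surely smooth. We use only such $\lambda$. Put
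$$G(\xi)=\rho\Big(\sum_{j\le n}\xi_j1_{A_j}\Big),\qquad \mu(\xi)=\sum_{j\le n}m_j(\hat x).$$
Each $c_j$ is convex in $x_j\in[0,\infty)$ and lies between 0 and $x_jh(\mathbb P(A_j))$. Hence
$$0\le m_j\le h(\mathbb P(A_j)). \tag{7}$$

**LEMMA 4.4** *Let $c$ be admissible with deficit at most $\epsilon\in[0,1)$. Then*
$$\mathcal R(\hat x)\ge\lambda+G(\xi)-h(s)\textstyle\sum_j\xi_j, \tag{8}$$
$$\mathsf E\mu\ge(1-\epsilon)\,\mathsf EG-\epsilon\lambda-nh(s). \tag{9}$$
*Moreover, whenever $\hat x$ is smooth and $\mu(\xi)>0$,*
$$B_g(c;\theta)\ge\frac{\mathcal R(\hat x)}{G(\xi)+\lambda G(\mathbf 1)/(\eta(\theta)\mu(\xi))}. \tag{10}$$

*Proof* In (1), the levels below $\sum_j\xi_j$ contribute at least $G(\xi)$ to $\mathcal R(\hat x)$. At each level between $\sum_j\xi_j$ and $\lambda/h(s)$, the integrand is at least $h(s)$. This proves (8).

Since $c_g\le\lambda$, we have $\sum_{j\le n}c_j\ge(1-\epsilon)\mathcal R(\hat x)-\lambda$. For fixed rival bids, $c_j$ is Lipschitz in $\xi_j$ and vanishes at 0. Integration by parts against $e^{-\xi_j}$ therefore gives $\mathsf Ec_j=\mathsf Em_j$. Together with (8), this proves (9).

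Finally, put $\bar x=(\xi+R\mathbf 1,0)$, where $R>\lambda/(\eta(\theta)\mu(\xi))$. By (7), $\sum_jw_j^+\le\lambda$, while $\sum_jw_j^-=R\mu(\xi)$. So (5) holds, and Proposition 3.2 makes $\bar x$ and $\hat x$ equilibria without and with the charge. Since $\mathcal R(\bar x)\le G(\xi)+RG(\mathbf 1)$, letting $R$ decrease to its lower limit gives (10). ∎

**THEOREM 4.5** (Optimality of the Shapley rule) *Let $c$ be an admissible rule with full recovery. For $g\ge2$ and $0<\theta\le4$,*
$$B_g(c;\theta)\ge\eta(\theta)\,\Gamma_{g-1}.$$
*In particular, $B_g(c)\ge\Gamma_{g-1}\ge B_g(c^{\rm Sh})-1/g$, and*
$$B(c)\ge B(c^{\rm Sh})=\Gamma.$$
*For CVaR, the optimal factor is therefore $1+\ln(1/(1-\tau))$. If capacities must be independent, the factor of every such rule is still at least $(\frac12-o(1))\ln(1/(1-\tau))$ as $\tau\to1$.*

*Proof* Fix $0<\delta<\mathsf EG/2$. Choose $s$ with $nh(s)\le\delta$. Choose $C$ such that $G(\xi)>C$ has probability at most $\delta/n$. Since $0\le\mu\le n$, inequality (9) yields, for each permitted $\lambda$, a smooth point with $G(\xi)\le C$ and $\mu(\xi)\ge\mathsf EG-2\delta$.

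Insert this point in (10) and use $\mathcal R(\hat x)\ge\lambda$. Letting $\lambda\to\infty$ and then $\delta\to0$ gives
$$B_g(c;\theta)\ge\eta(\theta)\,\mathsf EG/G(\mathbf 1). \tag{11}$$

Now let the $A_j$, $j\le n$, be disjoint with probability $u/n$, where $u<1$. Order the bids as $\xi_{(1)}\ge\dots\ge\xi_{(n)}$ and put $\xi_{(n+1)}=0$. The variables $e_k=k(\xi_{(k)}-\xi_{(k+1)})$ are independent exponentials of mean 1 [13]. By (1),
$$G(\xi)=\sum_{k=1}^n\frac{h(ku/n)}k\,e_k,\qquad G(\mathbf 1)=h(u). \tag{12}$$
Taking the supremum over $u$ in (11) proves the first claim. Since $h(ku/g)\le h(ku/n)$ for $k\le n$, we have $\Gamma_g\le\Gamma_{g-1}+1/g$. Theorem 4.2 and (6) then give the next claims.

For the last claim, let the $A_j$ be independent with probability $\alpha$. Then $G(\xi)\ge\max_j\xi_j$, so $\mathsf EG\ge\ln n$. Taking $v=1$ in (2) gives $G(\mathbf 1)\le1+\binom n2\alpha$. Apply (11) with $\theta=4$ and $n=\lfloor(\alpha\ln(1/\alpha))^{-1/2}\rfloor$. ∎

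## 5. Rules with a small deficit

The logarithm in the Shapley factor comes from small values of $t$ in $\int_0^1V\,dt/t$. We now discard those $t$ at which a random coalition carries less than about a fraction $\epsilon$ of the risk. To preserve convexity, the cut-off for each firm is computed from its rivals' bids alone.

Let $\epsilon_\pm=\epsilon\pm\epsilon^2/2$. Let $\phi$ equal 0 on $[0,\epsilon_-]$ and 1 on $[\epsilon_+,\infty)$, and be affine in between. Its Lipschitz constant is $\epsilon^{-2}$, and $\int_0^1\phi=1-\epsilon$. Put
$$f_j(t)=\frac{V_{-j}(t,x)}{V_{-j}(1,x)},\qquad\phi_j(t)=\phi\big(f_j(t)+t\big),$$
with $f_j=1$ if the denominator vanishes. The *truncated Shapley rule* is
$$c_j^\epsilon=\int_0^1\big[\phi_j(t)I_j(t)+(1-\phi_j(t))I_j(1)\big]\,dt.$$

**THEOREM 5.1** (Recovery versus amplification) *Let $0<\epsilon\le1/8$.*

(a) *For every $h$, the rule $c^\epsilon$ is admissible, collects between $(1-\epsilon)\rho(L)$ and $(1+\epsilon)\rho(L)$, and satisfies $B(c^\epsilon)<1+1/\epsilon$.*

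(b) *For CVaR, every admissible rule with deficit at most $\epsilon$ satisfies*
$$B(c)\ge\big(\sqrt\epsilon+\Gamma^{-1/2}\big)^{-2}.$$
*This bound is at least $\frac14\min\{\Gamma,1/\epsilon\}$ and tends to $1/\epsilon$ as $\tau\to1$.*

*Proof* (a) *Step 1: Admissibility.* The charge $c_j^\epsilon$ is an average of the $I_j(t)$, with weights that do not depend on $x_j$. It is therefore convex in $x_j$ and lies in $[0,\rho(L_j)]$. Continuity is clear where $V_{-j}(1,x)>0$. At the remaining profiles it follows from
$$\rho(L_j)-V_{-j}(1,x)\le I_j(t)\le\rho(L_j).$$

*Step 2: Comparison of the weights.* All charges vanish if $\mathcal R(x)=0$, so assume $\mathcal R=\mathcal R(x)>0$. Put
$$f(t)=V(t,x)/\mathcal R,\qquad\delta_j=I_j(1)/\mathcal R.$$
Jensen's inequality gives $f(t)\ge t$. Subadditivity gives $\sum_j\rho(L-L_j)\ge(g-1)\mathcal R$, which means $\sum_j\delta_j\le1$.

Since $0\le V-V_{-j}\le t\mathcal R$, we have
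$$f-t\le(1-\delta_j)f_j\le f.$$
It follows that $f_j+t\ge f$ and $\min\{f_j,\epsilon_+\}\le f+\epsilon_+\delta_j$. Replacing $f_j$ by $\min\{f_j,\epsilon_+\}$ does not change $\phi_j$. Therefore
$$0\le\phi_j(t)-\phi(f(t))\le\min\{1,t/\epsilon^2\}+\epsilon_+\delta_j/\epsilon^2, \tag{13}$$
and this difference vanishes for $t\ge\epsilon_+$. Also $\beta_j:=\int_0^1(1-\phi_j)\,dt\le\epsilon$, because $\phi_j(t)\ge\phi(t)$.

*Step 3: Recovery.* We have $\sum_jI_j=\mathcal Rf'$, $f(0)=0$ and $f(1)=1$. Hence
$$\sum_jc_j^\epsilon\ge\mathcal R\int_0^1\phi(f)f'\,dt=(1-\epsilon)\mathcal R,\qquad \sum_jc_j^\epsilon\le\mathcal R+\mathcal R\sum_j\beta_j\delta_j\le(1+\epsilon)\mathcal R.$$

*Step 4: Amplification.* Fix $\bar x$ and write $\bar{\mathcal R}=\mathcal R(\bar x)$. Let $x$ be smooth, with $\bar{\mathcal R}<\epsilon_-\mathcal R$.

As a function of $x_j$, the charge $c_j^\epsilon$ is a constant plus a combination of all the convex functions $\rho(L_S)$ with $j\in S$, each with positive weight. So every $\rho(L_S)$ has all partial derivatives at $x$, and is differentiable there. With $\gamma(t)=\nabla_xV(t,x)\ge0$, we obtain
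$$m_j(x)=\int_0^1\phi_j(t)\gamma_j(t)\,\frac{dt}t+\beta_j\gamma_j(1).$$

Put $u_j(t)=\gamma_j(t)(\bar x_j-x_j)^+$. We claim that
$$\gamma(t)^{\mathrm T}(x-\bar x)\ge f(t)\mathcal R-\bar{\mathcal R},\qquad \sum_ju_j(t)\le\bar{\mathcal R},\qquad u_j(t)\le t\bar{\mathcal R}. \tag{14}$$
The first is the gradient inequality, together with $V(t,\bar x)\le\bar{\mathcal R}$. For the second, apply the gradient inequality at the componentwise maximum of $x$ and $\bar x$. By subadditivity, $V$ is at most $V(t,x)+\bar{\mathcal R}$ there. For the third, raise only coordinate $j$, and note that $j\in S_t$ with probability $t$.

Split $\phi_j$ into $\phi(f)$ and the remainder bounded in (13). By (14),
$$m(x)^{\mathrm T}(x-\bar x)\ge\int_0^1\phi(f)\,(f\mathcal R-\bar{\mathcal R})\,\frac{dt}t-\bar{\mathcal R}\Big(1+\ln\frac{\epsilon_+}{\epsilon^2}+\frac{\epsilon_+^2}{\epsilon^2}+\epsilon\Big).$$
Because $\bar{\mathcal R}<\epsilon_-\mathcal R$, the function $v\mapsto\phi(v)(v\mathcal R-\bar{\mathcal R})$ is non-decreasing. As $f(t)\ge t$, the integral is at least $(1-\epsilon)\mathcal R-\bar{\mathcal R}\ln(1/\epsilon_-)$. For $\epsilon\le1/8$,
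$$1+\epsilon+\epsilon_+^2/\epsilon^2+\ln(\epsilon_+/\epsilon_-)<2.4.$$
Using $\bar{\mathcal R}\le\epsilon\mathcal R$, we conclude that
$$m(x)^{\mathrm T}(x-\bar x)\ge\mathcal R\big(1-\epsilon(3.4+2\ln(1/\epsilon))\big)\ge\mathcal R/20.$$

By taking limits and convex combinations, the same bound holds for every $m\in M(x)$ at every $x$ with $\epsilon_-\mathcal R(x)>\bar{\mathcal R}$. If $\bar x$ is an equilibrium for $\kappa=0$, then by (4) no such $x$ is an equilibrium for $\kappa>0$. Thus $B(c^\epsilon)\le1/\epsilon_-<1+1/\epsilon$.

(b) Fix $\lambda>0$ with $\mu^*:=(1-\epsilon)\Gamma-\epsilon\lambda>0$. Apply Lemma 4.4 to $n$ disjoint events of probability $u/n$, with $u=1-1/n$, $s=n^{-2}$ and permitted values $\lambda_n\to\lambda$.

In (12), each coefficient is at most $1/(\alpha n)$ and their sum tends to $\Gamma$. Hence $\mathsf EG\to\Gamma$ and the variance of $G$ tends to zero. Also $h(s)\sum_j\xi_j\to0$ in probability. By (7), $0\le\mu\le1/\alpha$, so events of vanishing probability contribute $o(1)$ to $\mathsf E\mu$.

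By (9), we can therefore choose smooth points along which
$$G(\xi)\to\Gamma,\qquad h(s)\textstyle\sum_j\xi_j\to0,\qquad\liminf\mu\ge\mu^*.$$
Since $G(\mathbf 1)\le1$, inequalities (8) and (10) give
$$B(c)\ge\frac{\Gamma+\lambda}{\Gamma+\lambda/\mu^*}.$$
Put $v=\Gamma/(\Gamma+\lambda)$, which ranges over $(\epsilon,1)$. Then $\mu^*=\Gamma(v-\epsilon)/v$, and
$$\frac1{B(c)}\le v+\frac{v}{\Gamma(v-\epsilon)}.$$
At $v=\epsilon+\sqrt{\epsilon/\Gamma}<1$, the right-hand side equals $(\sqrt\epsilon+\Gamma^{-1/2})^2$. ∎

## 6. Insights for market design

### 6.1 *Choice of risk measure*

Table 1 evaluates the two exact factors. Under the stand-alone rule, the sum of the firms' CVaRs never increases with $\kappa$, as the proof of Theorem 4.2 shows. An ISO that monitors only this sum will therefore never observe the effect studied here.

Table 1. Worst-case amplification with arbitrarily many firms.

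| Confidence level $\tau$ | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|
| Stand-alone rule | 10 | 20 | 100 | 1000 |
| Optimal rule with full recovery | 3.30 | 4.00 | 5.61 | 7.91 |

Moreover, $\Gamma\ge\int_0^1h(\ell)\,d\ell/\ell>1$ unless $h(\ell)=\ell$. Among the measures (1), the expectation is thus the only one that an admissible rule can recover in full without ever increasing it.

### 6.2 *Role of the solution concept*

The upper bounds for the two Shapley rules concern variational equilibria, and this restriction is necessary. Consider $\hat x=(0,\dots,0,\lambda/h(s))$ in Section 4.2. By (8) and full recovery, a firm $j\le n$ that enters alone pays at least $(h(\mathbb P(A_j))-h(s))x_j$. These slopes are therefore subgradients of the individual charges.

Using them in the proof of (10) produces a generalized Nash equilibrium. With disjoint events and $s\to0$, its amplification can be made arbitrarily close to $\Lambda_{g-1}$. So if such coordination failures are counted, no admissible rule with full recovery does appreciably better than the stand-alone rule.

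## 7. Summary

In the market model of [8], charging firms for their own CVaR can multiply the operator's CVaR by up to $\min\{g,1/(1-\tau)\}$. For variational equilibria and admissible rules with full recovery, the best guarantee valid for all $g$ is exactly $1+\ln(1/(1-\tau))$. With a deficit $\epsilon\le1/8$, the best guarantee that is also uniform in $\tau$ lies between $1/\epsilon$ and $1+1/\epsilon$. For fixed $g$, the optimum under full recovery is determined here to within $1/g$. The sharp constant for slope ratios below 4 remains open.

## References

[1] C. Acerbi, *Spectral measures of risk: A coherent representation of subjective risk aversion*, J. Bank. Finance 26 (2002), pp. 1505–1518.

[2] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden, *The price of stability for network design with fair cost allocation*, SIAM J. Comput. 38 (2008), pp. 1602–1623.

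[3] H.-L. Chen, T. Roughgarden, and G. Valiant, *Designing network protocols for good equilibria*, SIAM J. Comput. 39 (2010), pp. 1799–1832.

[4] P. Csóka and M. Pintér, *On the impossibility of fair risk allocation*, B.E. J. Theor. Econ. 16 (2016), pp. 143–158.

[5] M. Denault, *Coherent allocation of risk capital*, J. Risk 4 (2001), pp. 1–34.

[6] S. Dobzinski, A. Mehta, T. Roughgarden, and M. Sundararajan, *Is Shapley cost sharing optimal?*, Games Econ. Behav. 108 (2018), pp. 130–138.

[7] S. Hart and A. Mas-Colell, *Potential, value, and consistency*, Econometrica 57 (1989), pp. 589–614.

[8] A. Kannan, U.V. Shanbhag, and H.M. Kim, *Addressing supply-side risk in uncertain power markets: Stochastic Nash models, scalable algorithms and error analysis*, Optim. Methods Softw. 28 (2013), pp. 1095–1138.

[9] D. Levin, *Taxation within Cournot oligopoly*, J. Public Econ. 27 (1985), pp. 281–290.

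[10] H. Moulin and S. Shenker, *Strategyproof sharing of submodular costs: Budget balance versus efficiency*, Econ. Theory 18 (2001), pp. 511–533.

[11] R.B. Myerson, *Optimal auction design*, Math. Oper. Res. 6 (1981), pp. 58–73.

[12] G. Owen, *Multilinear extensions of games*, Manage. Sci. 18 (1972), pp. 64–79.

[13] A. Rényi, *On the theory of order statistics*, Acta Math. Acad. Sci. Hungar. 4 (1953), pp. 191–231.

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] R.T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Bank. Finance 26 (2002), pp. 1443–1471.
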